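# Neural Network Approximation on Polytopes: The Cost of the Faces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Zhang, Zeng and Fan approximate continuous functions on a polytope $K\subseteq\mathbb R^d$ by ReLU networks, with error controlled by a Ditzian–Totik modulus at scale $1/N$. They cover $K$ by $k$ parallelepipeds, and their constants depend on $K$. We study how far this dependence can be reduced. For $d\ge3$, any approximating class needs VC dimension at least of order $\min\{k^{(d-2)/(d-1)}N^d,\ N^{2d-2}\}$ in the worst case. Networks attain this bound once a bounded number of directions is added to the modulus. In the plane, the sharp order is $N^2\log(1+\min\{k,N\})$, with no added directions. For each individual polytope, we identify the asymptotic cost as an affine invariant volume, up to factors depending only on $d$. With $m$ facets, this volume can reach $m^{d/6}$ for $d=3,4$ and $d\ge6$. Lastly, polar zonohedra show that for $d\geq3$ the edge-direction modulus admits no estimate that is uniform in $K$.

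## 1 Introduction

A ReLU network is affine on each cell of a partition into polytopes, so polytopes are natural domains for network approximation. Li, Zhang, Zeng and Fan [7] developed this view. They reach the error $\mathcal O(\tilde\omega_K(f,N^{-1})+N^{-\alpha})$, outside a set of arbitrarily small measure, with width $\mathcal O(\max\{N^3,N^{d-1}\log N\})$ and depth $\mathcal O(\log N)$. Here $\tilde\omega_K$ is a modulus of Ditzian–Totik type [4], which tolerates singularities at the boundary. Two features of their result call for a lower bound.

- The construction covers $K$ by $k$ parallelepipeds and multiplies the width by $k$. The cells of a decomposition can have many faces, so this factor matters when decompositions are compared.
- The modulus tests only the directions of the edges of $K$. It is not clear whether these directions control a function uniformly as $K$ varies.

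We show that a power of $k$ must be paid when $d\ge3$. This cost does not come from describing $K$. As the number of faces grows, the modulus allows more independent oscillations near the boundary, and a network has to store all of them.

### 1.1 Main results

Throughout, $d\ge2$ and $K\subseteq\mathbb R^d$ is a convex polytope with nonempty interior. **The constants $c,C$, and those implied by $\lesssim$, $\asymp$ and $\mathcal O$ from now on, depend only on $d$.**

For $x\in K$ and a unit vector $e$, let $[x-a_-e,\,x+a_+e]$ be the chord of $K$ through $x$, and put $\tilde d_K(e,x)=\sqrt{a_+a_-}$. Let $\mathcal E$ be a symmetric set of unit vectors containing the set $\mathcal E^K$ of edge directions. An *$\mathcal E$-step of size $h$* is a pair
$$x^\pm=x\pm\tfrac h2\tilde d_K(e,x)e\in K,\qquad e\in\mathcal E .$$
Let $\tilde\omega_{K,\mathcal E}(f,t)$ be the supremum of $|f(x^+)-f(x^-)|$ over steps of size at most $t$. The choice $\mathcal E=\mathcal E^K$ gives the modulus of [7]. The whole sphere $\mathcal E=\mathbb S$ gives Totik's modulus over all chords [11], which is the largest of these moduli.

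Let $\kappa(K,\mathcal E)$ be the least number of parallelepipeds with edge directions in $\mathcal E$ whose union is $K$. With $\log=\log_2$, set
$$\Phi(k,N)=\begin{cases}N^2\log(1+\min\{k,N\}),&d=2,\\ \min\{k^{\frac{d-2}{d-1}}N^d,\ N^{2d-2}\},&d\ge3.\end{cases}$$

Our lower bounds allow the exceptional sets used in [7]. For a class $\mathcal G$ of real functions, define
$$\operatorname{dist}(f,\mathcal G)=\sup_{\eta>0}\ \inf\Big\{\sup_{K'}|f-g|:\ g\in\mathcal G,\ K'\subseteq K,\ |K\setminus K'|<\eta\Big\}.$$
The letter $\omega$ denotes any concave nondecreasing function on $[0,\infty)$ with $\omega(0)=0$ and $\omega\not\equiv0$.

**Theorem 1.1.** *For every integer $k\ge2$ there is a polytope $K$ with $\kappa(K,\mathcal E^K)\le k$ and the following property. If $N\ge1$ and $\operatorname{VCdim}(\mathcal G)<c\,\Phi(k,N)$, then for every $\omega$ there is $f\in C(K)$ with*
$$\tilde\omega_{K,\mathbb S}(f,\cdot)\le\omega\qquad\text{and}\qquad\operatorname{dist}(f,\mathcal G)\ge c\,\omega(1/N).$$

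The same $f$ works for every $\mathcal E$, including $\mathcal E^K$. For the converse, let $\mathcal N(W,L)$ denote the classical ReLU networks with at most $L$ hidden layers, each of width at most $W$. We always take $W\ge2$.

**Theorem 1.2.** *Every polytope $K$ has a set $\mathcal U$ of at most $C$ directions, empty if $d=2$, with the following property. Let $\mathcal E\supseteq\mathcal E^K\cup\mathcal U$ and $k\ge\kappa(K,\mathcal E)$, and suppose that*
$$W^2L^2\log W\ge\Phi(k,N),\qquad WL\ge N+\min\{k,N^{d-1}\}.$$
*Then for every $f\in C(K)$ there is $g\in\mathcal N(CW,CL)$ with*
$$\|f-g\|_{L^\infty(K)}\le C\,\tilde\omega_{K,\mathcal E}(f,1/N).\tag{1.1}$$
*Both conditions hold if $WL\ge2\sqrt{\Phi(k,N)}$.*

For an individual polytope, the cost is given by an affine invariant:
$$\Delta(x)=\sup_{e_1,\dots,e_d\in\mathcal E}\big|\det\big(\tilde d_K(e_i,x)e_i\big)_{i=1}^d\big|,\qquad V(K,\mathcal E)=\int_K\frac{dx}{\Delta(x)}.$$
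The next theorem needs no added directions.

**Theorem 1.3.** *For every $K$ and $\mathcal E\supseteq\mathcal E^K$, we have $c\le V(K,\mathcal E)\le\pi^d\kappa(K,\mathcal E)$. Moreover, the following hold for $N\ge N_0(K,\mathcal E)$.*

*(a) If $W^2L^2\log W\ge V(K,\mathcal E)N^d$ and $WL\ge N$, then every $f\in C(K)$ satisfies (1.1) for some $g\in\mathcal N(CW,CL)$.*

*(b) If $\operatorname{VCdim}(\mathcal G)<c\,V(K,\mathcal E)N^d$, then for every $\omega$ there is $f\in C(K)$ with $\tilde\omega_{K,\mathcal E}(f,\cdot)\le\omega$ and $\operatorname{dist}(f,\mathcal G)\ge c\,\omega(1/N)$.*

**Theorem 1.4.** *Let $V_d(m)$ be the supremum of $V(K,\mathbb S)$ over polytopes in $\mathbb R^d$ with at most $m$ facets. For $m\ge C$,*
$$V_2(m)\asymp\log m,\qquad V_3(m)\asymp m^{1/2},\qquad m^{2/3}\lesssim V_4(m)\lesssim m^{2/3}\log m,$$
$$V_5(m)\gtrsim m^{3/4},\qquad V_d(m)\gtrsim m^{d/6}\quad(d\ge6).$$

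Since $V(K,\mathcal E^K)\ge V(K,\mathbb S)$, these lower bounds also apply to the modulus of [7]. Lastly, the added directions in Theorem 1.2 cannot be dropped.

**Theorem 1.5.** *Let $d\ge3$ and $A>0$, and let $\mathcal G$ be a class of functions on $\mathbb R^d$ with finite VC dimension. There are a polytope $K$ and $f\in C(K)$, with $|f|\le2A$, such that*
$$\sup_{t>0}\tilde\omega_{K,\mathcal E^K}(f,t)\le1\qquad\text{and}\qquad\operatorname{dist}(f,\mathcal G)\ge A.$$

Thus, for $d\ge3$, the constants in [7, Theorem 1.1] cannot be made independent of $K$, however fast the width and depth grow with $N$.

### 1.2 Cost of polytope decomposition

By [1], a ReLU architecture with $P$ parameters, $U$ units and $L$ layers has VC dimension $\mathcal O(\min\{PU,\,PL\log(2U)\})$. Hence
$$\operatorname{VCdim}\mathcal N(W,L)\lesssim W^2L^2\min\{W,\log(WL)\}.\tag{1.2}$$
For the intra-linked networks of [7], the same result gives $\mathcal O(W^3L^2)$.

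Suppose a class achieves (1.1) for all $f$ on the polytope of Theorem 1.1, and let $N\ge C$. Apply that theorem with $\omega(t)=t$ and with $N$ replaced by a small constant multiple of $N$. It follows that the class has VC dimension $\gtrsim\Phi(k,N)$. Therefore **at a sufficiently large fixed width, the optimal worst-case depth is of exact order $\sqrt{\Phi(k,N)}$** for the moduli in Theorem 1.2. For general widths, the bounds agree up to a logarithm.

**Example 1.6.** Take $d=3$ and $\mathcal E=\mathbb S$. On a cube, fixed-width networks need depth of order $N^{3/2}$. On polytopes with $m$ facets, the worst case is
$$\min\{m^{1/4}N^{3/2},\ N^2\}.$$
The lower bound comes from the polytopes of Section 3. The upper bound follows from $\kappa(K,\mathbb S)\lesssim m$, shown in Section 6.2. In particular, the best exponent valid uniformly in $K$ is strictly worse than the exponent on any fixed $K$.

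### 1.3 Related Work

**Approximation theory over polytopes.** Totik [11] proved direct and converse theorems for polynomials, with constants depending on the polytope. Dai and Prymak [3] showed that no fixed finite set of directions gives a Whitney inequality on all convex bodies. Their example is a truncated logarithm on a cone chosen to avoid those directions. Theorem 1.5 uses a related test function, but the directions must be the edges of the domain itself. The invariant $V$ resembles the volume in Hilbert geometry, whose growth on a polytope counts flags [12].

**Approximation of neural networks.** Lower bounds through VC dimension follow Yarotsky [14]. Optimal rates on cubes are established in [15, 10, 9]. Yang and Shi [13] relate the exponents of shallow networks with weighted coefficient constraints to boundary geometry; in their setting, all polytopes have the same exponent. We know of no earlier lower bound on the dependence on $K$ in [7].

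We borrow the reduction of a grid to a Lipschitz sequence from [10], and the removal of exceptional regions by medians from [8]. See also [9], where $\mathcal O(d)$ copies suffice for the median. Our covering of boundary layers is Dudley's [6].

## 2 Approximation on Polytopes

### 2.1 Notations and definitions

- $|x|$ is the Euclidean norm, $B(x,r)$ is a closed Euclidean ball, and $|S|$ is the volume of a set $S$. We write $\sigma(s)=\max\{s,0\}$.
- $\operatorname{VCdim}(\mathcal G)$ is the VC dimension of the sets $\{g>0\}$, $g\in\mathcal G$.
- $K$ is *normalized* if $B(0,1)\subseteq K\subseteq B(0,d)$. By John's theorem, an affine map achieves this. Steps, their sizes, $\kappa$, $V$ and $\mathcal N(W,L)$ are preserved when $\mathcal E$ is transformed with $K$.
- For normalized $K$, the *depth* of $x$ is $\delta(x)=1-\inf\{\lambda>0:x\in\lambda K\}$. It is concave and $1$-Lipschitz, and $B(x,\delta(x))\subseteq K$ for $x\in K$.

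The number $\kappa$ is finite even if $K$ is not simple. Indeed, Dobbins [5] proved that every point of a $d$-polytope is the barycenter of $d$ points on its edges. So $K$ is the union of the sets $\frac1d(E_1+\dots+E_d)$, where the $E_i$ are edges. The full-dimensional ones cover a dense closed subset of $K$, hence all of $K$.

**Definition 2.1 (Packing).** An *$N$-packing with constant $A\ge1$* is a finite family of disjoint sets $B_i=\{x:\|x-x_i\|_i<1\}\subseteq K$, where the $\|\cdot\|_i$ are norms. We require that every $\mathcal E$-step of size $h\le1/N$ with an endpoint in $B_i$ satisfies $\|x^+-x^-\|_i\le ANh$.

**Definition 2.2 (Atlas).** A *ruler of length $p$* is a map $\iota:\mathbb R^d\to\{0,\dots,p-1\}^d$ each of whose coordinates is a sum of $p-1$ indicators of closed half-spaces.

An *$\varepsilon$-chart* consists of a polytope $R$ with at most $2d$ facets, an invertible affine map $\mathcal A$, a ruler $\iota$, an integer $q\le p$, and a function $F:R\to\mathbb R$. For all $x,y\in R$, we require
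$$\iota_d(\mathcal Ax)<q,\qquad|F(x)-F(y)|\le\big(1+\|\iota(\mathcal Ax)-\iota(\mathcal Ay)\|_\infty\big)\varepsilon.\tag{2.1}$$
The *size* of the chart is $p^{d-1}q$.

An *$\varepsilon$-atlas for $f$* is an ordered list of $\varepsilon$-charts that covers $K$ and uses at most two different rulers. We require $|f(x)-F_j(x)|\le\varepsilon$ whenever $R_j$ is the first chart containing $x\in K$.

### 2.2 Ideas for proving Theorems 1.1 and 1.2

Near a curved boundary, a step of size $1/N$ at depth $r^{-2}$ has length about $1/(Nr)$ in every direction. That layer therefore holds $r^{d-2}N^d$ independent values. A polytope with $k$ boundary pieces can imitate curvature up to $r\asymp k^{1/(d-1)}$. Summing over dyadic $r\le\min\{k^{1/(d-1)},N\}$ gives $\Phi$. The following three theorems make this precise.

**Theorem 2.3.** *For every $k\ge2$ there is $K$ with $\kappa(K,\mathcal E^K)\le k$ that has, for $\mathcal E=\mathbb S$ and every $N\ge1$, an $N$-packing with constant $C$ and at least $c\,\Phi(k,N)$ members.*

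**Theorem 2.4.** *There is a finite set $\mathcal U_d\subseteq\mathbb S$ with the following property. Let $K$ be normalized, $\mathcal E\supseteq\mathcal E^K\cup\mathcal U_d$, $k\ge\kappa(K,\mathcal E)$, and $\varepsilon=\tilde\omega_{K,\mathcal E}(f,1/N)$. Then $f$ has a $C\varepsilon$-atlas with rulers of length $N$, at most $C\min\{k,N^{d-1}\}$ charts, and total size at most $C\Phi(k,N)$.*

**Theorem 2.5.** *Let $\varepsilon>0$. Suppose $f\in C(K)$ has an $\varepsilon$-atlas with $J$ charts, rulers of length at most $p$, and total size $M$. If $J+p\lesssim WL$ and $M\lesssim W^2L^2\log W$, then $\|f-g\|_{L^\infty(K)}\lesssim\varepsilon$ for some $g\in\mathcal N(CW,CL)$.*

### 2.3 Proof of Theorems 1.1 and 1.2

**Lemma 2.6.** *Suppose $\operatorname{VCdim}(\mathcal G)<M$.*

*(a) Let $O_1,\dots,O_M\subseteq K$ have positive measure. Suppose that for each $s\in\{\pm1\}^M$ a function $f_s$ satisfies $s_if_s>a>0$ on $O_i$ for all $i$. Then $\operatorname{dist}(f_s,\mathcal G)\ge a$ for some $s$.*

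*(b) If there is an $N$-packing with $M$ members and constant $A$, then some $f\in C(K)$ has $\tilde\omega_{K,\mathcal E}(f,\cdot)\le\omega$ and $\operatorname{dist}(f,\mathcal G)\ge\omega(1/N)/(4A)$.*

*Proof.* (a) Otherwise, choose $g_s\in\mathcal G$ with $|f_s-g_s|<a$ outside a set of measure less than $2^{-M}\min_i|O_i|$. Each $O_i$ contains a point outside all $2^M$ exceptional sets. These $M$ points are shattered, which is a contradiction.

(b) Put
$$f_s(x)=\frac{\omega(1/N)}{2A}\sum_is_i\,\sigma(1-\|x-x_i\|_i).$$
Across a step of size $h>1/N$, this function changes by at most $\omega(1/N)\le\omega(h)$. If $h\le1/N$, at most two terms change, and the total change is at most $Nh\,\omega(1/N)\le\omega(h)$ by concavity. Apply (a) with $O_i=\{\|x-x_i\|_i<\frac12\}$. ∎

Let $\theta(s)=\arcsin\sqrt s$ on $[0,1]$, and let $\bar s=(s+s')/2$. For $s\ne s'$,
$$|\theta(s)-\theta(s')|\le\frac{|s-s'|}{\sqrt{\bar s(1-\bar s)}}\le2|\theta(s)-\theta(s')|.\tag{2.2}$$
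The right inequality follows from the convexity of $\theta'(t)=\frac12(t(1-t))^{-1/2}$. For the left one, integrate $\theta'$ using $t(1-t)\ge(1-|\tau|)\bar s(1-\bar s)$ at $t=\bar s+\tau(s-\bar s)$, $|\tau|\le1$. If a chord is parametrized affinely by $[0,1]$, the middle term of (2.2) is exactly the size of the step between the parameters $s$ and $s'$.

**Lemma 2.7.** *Suppose $v_0+\sum_{i=1}^j[0,1]v_i\subseteq K$, where $j\le d$ and each of $v_1,\dots,v_j$ is a multiple of a vector in $\mathcal E$. Then for $s,s'\in[0,1]^j$,*
$$\Big|f\Big(v_0+\sum s_iv_i\Big)-f\Big(v_0+\sum s_i'v_i\Big)\Big|\lesssim\Big(1+N\max_i|\theta(s_i)-\theta(s_i')|\Big)\tilde\omega_{K,\mathcal E}(f,1/N).$$

*Proof.* Change one coordinate at a time, in increments of $\theta$ of at most $1/(2N)$. The chord of $K$ contains the corresponding translate of $[0,1]v_i$. Hence each move is a step of size at most $1/N$, by (2.2). ∎

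We now deduce the main results, assuming Theorems 2.3–2.5. These are proved in Sections 3–5.

*Proof of Theorem 1.1.* Combine Theorem 2.3 with Lemma 2.6(b). ∎

*Proof of Theorem 1.2.* If $\tilde\omega_{K,\mathcal E}(f,1/N)=0$, then $f$ is locally constant in the interior of $K$, hence constant. Otherwise, for $d\ge3$, normalize $K$ and combine Theorems 2.4 and 2.5.

For $d=2$, the same argument applies to $\mathbb S$, and $\kappa(K,\mathbb S)\le k$. So it suffices to prove
$$\tilde\omega_{K,\mathbb S}(f,1/N)\lesssim\tilde\omega_{K,\mathcal E^K}(f,1/N).$$
The lines through the origin parallel to the edges cut the plane into sectors. Given a chord $[v_0,v_0+v]$, write $v=v_1+v_2$ along the two sides of a sector containing $v$. The linear part of each defining inequality of $K$ has constant weak sign on that sector. Its values on $v_0+[0,1]v_1+[0,1]v_2$ thus lie between its values at the ends of the chord. This parallelogram is therefore contained in $K$ and has the chord as its diagonal. Now apply (2.2) and Lemma 2.7.

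Finally, $N$ and $\min\{k,N^{d-1}\}$ are both at most $\sqrt{\Phi(k,N)}$. This gives the last assertion. ∎

**Remark 2.8.** If $WL\gtrsim k$, the network can also be made to vanish outside $K$, as in [7]. The polytope has at most $2dk$ facets (Section 4, Step 2); write $K=\bigcap_i\{\ell_i\ge0\}$. Clip $g$ to the range of $f$ and put $\Lambda=\lambda\sum_i\sigma(\eta-\ell_i)$. For large $\lambda$, the function $\sigma(g-\Lambda)-\sigma(-g-\Lambda)$ vanishes outside $K$. It equals $g$ wherever all $\ell_i\ge\eta$.

## 3 Proof of Theorem 2.3

We work in a dimension $b$ with $2\le b\le d$, since products of these examples are used later.

**Step 1: Construction of the polytope.** Let $\varphi_n$ be the piecewise linear interpolant of $s^2$ at $0,1/n,\dots,1$. Then $0\le\varphi_n(s)-s^2\le1/(4n^2)$. Define
$$K_n^b=\Big\{(y,z)\in[0,1]^{b-1}\times\mathbb R:\ \sum_i\varphi_n(y_i)\le z\le2b\Big\}.$$
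This polytope has $n^{b-1}+2b-1$ facets, and its $n^{b-1}$ bottom facets are parallelepipeds. It is the union of the vertical prisms of height $b$ over those facets and the box $[0,1]^{b-1}\times[b,2b]$. All their edges are parallel to edges of $K_n^b$. Hence its covering number for the edge directions is at most $n^{b-1}+1$.

**Step 2: Estimate of the chords.** The function $u(y,z)=z-|y|^2$ is nonnegative and $C$-Lipschitz on $K_n^b$. We claim that
$$\tilde d_{K_n^b}(e,x)\lesssim\sqrt{u(x)}\qquad\text{for every unit vector }e.\tag{3.1}$$
Write $x=(y,z)$, $e=(e',e'')$ and $\dot u=e''-2\langle y,e'\rangle$. Then
$$u(x+se)=u(x)+s\dot u-s^2|e'|^2\ge0\qquad(-a_-\le s\le a_+).$$
We may assume $a_+a_->0$. Adding the inequalities at $s=a_+$ and $s=-a_-$ with weights $a_-$ and $a_+$ gives $a_+a_-|e'|^2\le u(x)$.

One of the two numbers $a_\pm|\dot u|$ is at most $u(x)$, and the other is at most $C$. Thus $a_+a_-\dot u^2\lesssim u(x)$. Since $|e'|^2+\dot u^2\gtrsim1$, the claim follows.

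**Step 3: Construction of the packing.** For each power of two $r$ with $1\le r\le n$, set
$$S_r=\big\{(y,z):\ y\in[\tfrac14,\tfrac34]^{b-1},\ \tfrac b2r^{-2}\le u\le br^{-2}\big\}.$$
Then $|S_r|\asymp r^{-2}$. On the bottom facets, $u<b/(4n^2)$. So for small $c$, the $cr^{-2}$-neighborhoods of the sets $S_r$ are pairwise disjoint and lie in $K_n^b$.

For $r\le\min\{n,N\}$, choose a maximal family of disjoint open balls of radius $c/(Nr)\le cr^{-2}$ centered in $S_r$. By volume comparison, it has $\gtrsim N^br^{b-2}$ members.

Suppose a step of size $h\le1/N$ with midpoint $x$ has an endpoint in one of these balls. By (3.1),
$$u(x)\lesssim r^{-2}+h\sqrt{u(x)},$$
so $\sqrt{u(x)}\lesssim1/r$. The step therefore has length $\lesssim h/r$, which is at most $CNh$ times the radius. Thus all the balls together form an $N$-packing with constant $C$.

Take $b=d$ and $n=\lfloor(k-1)^{1/(d-1)}\rfloor$. Summing $N^dr^{d-2}$ over $r$ gives $\gtrsim\Phi(k,N)$ members. ∎

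## 4 Proof of Theorem 2.4

**Step 1: Control of $f$ by finitely many directions.** Let $\mathcal U_d$ be a sufficiently fine symmetric net of $\mathbb S$, depending only on $d$.

**Lemma 4.1.** *For $\xi\in\partial K$ and $\delta,\delta'\in[0,\frac12]$,*
$$|f((1-\delta)\xi)-f((1-\delta')\xi)|\lesssim\big(1+N|\sqrt\delta-\sqrt{\delta'}|\big)\varepsilon.\tag{4.1}$$
*For $1\le r\le N$ and $x,y\in K_r:=\{\delta\ge1/(4r^2)\}$,*
$$|f(x)-f(y)|\lesssim(1+Nr|x-y|)\varepsilon.\tag{4.2}$$

*Proof.* Take a regular simplex in $\xi^\perp$ with center $0$ and circumradius $\frac12$. Move its $d$ vertices slightly within $\xi^\perp$, to points $z_i$ such that each $z_i-\xi$ is parallel to a vector in $\mathcal U_d$. Recall that $1\le|\xi|\le d$. If the net is fine enough, then:

- $|z_i|\le1$ for all $i$;
- $0=\sum\lambda_iz_i$ with $\sum\lambda_i=1$ and $d\lambda_i\in[\frac12,\frac32]$;
- the matrix with columns $v_i=(z_i-\xi)/d$ has an inverse of norm at most $C$.

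The parallelepiped $\xi+\sum[0,1]v_i$ lies in $\operatorname{conv}\{\xi,z_1,\dots,z_d\}\subseteq K$. In it, the point $(1-\delta)\xi$ has coordinates $s_i=d\lambda_i\delta\le\frac34$. Lemma 2.7 gives (4.1).

Next let $x=(1-\delta)\xi$ with $0<\delta\le\frac12$. On $B(x,c\delta)$, the coordinates lie in $[\delta/4,7/8]$, where $\theta'\lesssim\delta^{-1/2}$. Hence
$$|f(x)-f(y)|\lesssim\big(1+N|x-y|/\sqrt{\delta(x)}\big)\varepsilon\qquad\text{if }|x-y|\le c\,\delta(x).$$
The same holds when $\delta(x)>\frac12$, by using $x+c\sum[-1,1]v_i\subseteq K$ for any one of the bases above.

Since $K_r$ is convex, we can cut $[x,y]\subseteq K_r$ into $\mathcal O(1+r^2|x-y|)$ pieces to which this estimate applies. Summing and using $r\le N$ proves (4.2). ∎

Let $n$ be the largest power of two not exceeding $\min\{2k^{1/(d-1)},N\}$.

**Step 2: Charts along the faces.** We carry out this step only if $2k^{1/(d-1)}\le N$. In that case, $n\ge2$ and $k\le n^{d-1}$.

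A parallelepiped contained in $K$ meets each facet of $K$ in a face of its own. Faces of dimension below $d-1$ have zero surface measure. Hence $\partial K$ is the union of at most $2dk$ facets of the covering parallelepipeds.

For such a facet $G=v_0+\sum_{i<d}[0,1]v_i\subseteq\partial K$, define coordinates $y=\mathcal Ax$ by $x=y_dv_0+\sum_{i<d}y_iv_i$. Set
$$R=\{0\le y_i\le y_d\ (i<d),\quad1-n^{-2}\le y_d\le1\},\qquad F=f.$$
These sets cover $\{x\in K:\delta(x)\le n^{-2}\}$, and $\delta(x)=1-y_d$ on $R$. For all of them, use the same ruler:
$$\iota_i(y)=\#\{1\le s<N:y_i\ge y_d\sin^2\tfrac{\pi s}{2N}\}\quad(i<d),$$
$$\iota_d(y)=\#\{1\le s<N:1-y_d\ge(s/N)^2\}.$$

Two points of $R$ can be joined by a move inside a parallelepiped $y_dG\subseteq K$, followed by a radial move. Lemma 2.7 and (4.1) give (2.1) with $C\varepsilon$ and $q\lesssim N/n$. There are $\mathcal O(n^{d-1})$ of these charts, with total size $\mathcal O(n^{d-2}N^d)$.

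**Step 3: Charts in the remaining layers.** Fix a power of two $r$ with $1\le r\le n$. For $|w|=2d$, let $\xi(w)$ be the point of $K$ nearest to $w$, and let $\nu(w)$ be the unit vector along $w-\xi(w)$. Both maps are $C$-Lipschitz, and $\xi$ maps onto $\partial K$.

If $|w-w_0|\le1/r$, then $|\xi-\xi_0|\lesssim1/r$. Since $\nu$ and $\nu_0$ are outer normals,
$$0\le\langle\xi_0-\xi,\nu_0\rangle\le\langle\xi_0-\xi,\nu_0-\nu\rangle\lesssim r^{-2}.$$
Every point of $K$ of depth at most $r^{-2}$ is within $dr^{-2}$ of $\partial K$. Letting $w_0$ range over a $1/r$-net, we cover all such points by $\mathcal O(r^{d-1})$ rectangular boxes with sides $C/r,\dots,C/r,C/r^2$. We call these the boxes of level $r$.

Map each box by a similarity onto $[0,N]^{d-1}\times[0,N/r]$. Use the *uniform ruler* $\iota_i(y)=\#\{1\le s<N:y_i\ge s\}$. Let $\pi_r$ be the radial retraction of $\mathbb R^d$ onto $K_r$, and put $F=f\circ\pi_r$. The retraction is $C$-Lipschitz because $B(0,\frac34)\subseteq K_r\subseteq B(0,d)$. So (4.2) gives (2.1) with $C\varepsilon$ and $q\lesssim N/r$. The total size at level $r$ is $\mathcal O(r^{d-2}N^d)$.

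**Step 4: Ordering the charts.** List the charts of Step 2 first, and then the boxes in order of decreasing $r$. Level $1$ covers $K$.

Suppose $x\in K$ is first covered at level $r$. If $r<n$, or if Step 2 was carried out, then $x\in K_r$, so $F(x)=f(x)$. In the remaining case, $r=n>N/2$, and (4.1) gives $|F(x)-f(x)|\lesssim\varepsilon$.

We have obtained a $C\varepsilon$-atlas with $\mathcal O(n^{d-1})$ charts and total size $\lesssim N^d\sum_rr^{d-2}\lesssim\Phi(k,N)$. ∎

## 5 Proof of Theorem 2.5

We store all the charts in one table. The only network estimate we need is the univariate case of [10, Theorem 1.1]: a $\lambda$-Lipschitz function on $[0,1]$ can be approximated uniformly within
$$131\lambda\big(W^2L^2\log_3(W+2)\big)^{-1}$$
by a network of width $81(W+2)$ and depth $11L+20$.

**Step 1: Construction of the table.** For the $j$th chart, with ruler $\iota^{(j)}$, put $m_j=(2p_j)^{d-1}q_j\ge p_j$ and
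$$I_j(x)=o_j+\sum_{i=1}^d(2p_j)^{i-1}\iota^{(j)}_i(\mathcal A_jx)\in[o_j,o_j+m_j],\qquad x\in R_j.$$
Choose the offsets $o_j$ so that these intervals are the middle thirds of consecutive intervals filling $[0,M']$. Here $M'=3\sum m_j\lesssim M$.

Fix a value $c_j$ of $F_j$. At each position $I$ attained by $I_j$, choose one $x\in R_j$ with $I_j(x)=I$, and set $T(I)=F_j(x)-c_j$. We claim that $T$ is $2\varepsilon$-Lipschitz on these positions.

Within one chart, two different labels $\iota,\iota'$ have positions at distance at least $\|\iota-\iota'\|_\infty$. This is clear if only their first coordinates differ, and otherwise the distance is at least $p_j$. The claim then follows from (2.1). Positions in different charts $j,j'$ are at least $p_j+p_{j'}$ apart, while $|T|\le p_j\varepsilon$ on the $j$th chart. This proves the claim.

Extend $T$ to $[0,M']$ with the same Lipschitz constant. The quoted estimate gives $\widehat T\in\mathcal N(CW,CL)$ with $|\widehat T-T|\lesssim\varepsilon$ on $[0,M']$. If $R_j$ is the first chart containing $x\in K$, then
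$$|f(x)-c_j-\widehat T(I_j(x))|\lesssim\varepsilon.\tag{5.1}$$

**Step 2: Selection of the chart.** The function $H(s)=\sigma(1+s/\eta)-\sigma(s/\eta)$ equals $\mathbf 1_{s\ge0}$ unless $-\eta<s<0$. Let $\mathcal L$ be the finite set of nonconstant affine functions $\ell$ that define, by $\ell\geq0$, the polytopes $R_j$ and the half-spaces of $\iota^{(j)}\circ\mathcal A_j$. Call $x$ *regular* if $\ell(x)\notin(-\eta,0)$ for all $\ell\in\mathcal L$.

At a regular $x\in K$, compute
$$\chi_j=\sigma\Big(1-\sum_{\ell\text{ defining }R_j}(1-H(\ell(x)))\Big),\qquad\beta_j=\sigma\Big(\chi_j-\sum_{i<j}\chi_i\Big).$$
Then $\beta_j=1$ for the first chart containing $x$, and $\beta_j=0$ for the others. For $\beta\in\{0,1\}$ and $|a|\le D$,
$$\beta a=\sigma(a-D+2D\beta)-D\beta.$$
We can therefore compute $\sum\beta_j\mathcal A_jx$, $\sum\beta_jo_j$, $\sum\beta_jc_j$, and a bit naming the selected ruler. Each group of $W$ charts takes $\mathcal O(1)$ layers of width $\mathcal O(W)$, because only $x$ and $\mathcal O(1)$ running sums are carried forward.

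Next evaluate both rulers at $\sum\beta_j\mathcal A_jx$ using $H$, with $W$ half-spaces per layer. Select the correct one by the same product identity. This yields $I_j(x)$ in total depth $\mathcal O(1+(J+p)/W)=\mathcal O(L)$. By (5.1), we obtain $g_0\in\mathcal N(CW,CL)$ with $|f-g_0|\lesssim\varepsilon$ at all regular points of $K$.

**Step 3: Removal of the irregular points.** Let $x\mapsto x'$ be a slight contraction toward an interior point of $K$. Choose small vectors $w_0,\dots,w_{2d}$ such that
$$x'+w_i\in K,\qquad|f(x'+w_i)-f(x)|\le\varepsilon\qquad(x\in K).$$

For a generic choice, no point lies on $d+1$ hyperplanes $\{\ell_i(\cdot+w_i)=0\}$ with $\ell_i\in\mathcal L$ and distinct indices $i$. Indeed, their linear parts are dependent, so a common point would impose a nontrivial affine equation on $(w_0,\dots,w_{2d})$.

By compactness, if $\eta$ is small, then for every $x\in K$ at most $d$ of the points $x'+w_i$ are irregular. The median of the $2d+1$ values $g_0(x'+w_i)$ is thus within $C\varepsilon$ of $f(x)$. A sorting network of size $\mathcal O(1)$ computes this median. ∎

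## 6 Extension to Individual Polytopes and Edge Directions

### 6.1 The cost of a fixed polytope

*Proof of Theorem 1.3.* Write $V=V(K,\mathcal E)$ and $k=\kappa(K,\mathcal E)$. On a covering parallelepiped $P$ with coordinates $s\in[0,1]^d$, we have $\Delta\ge|P|\prod_i\sqrt{s_i(1-s_i)}$. Integration gives $V\le\pi^dk$. Each vector $\tilde d_K(e,x)e$ lies in $K-K$, so $\Delta\lesssim|K|$ and $V\gtrsim1$.

Let $\Omega$ be a compact subset of the interior of $K$. The function $\tilde d_K$ is continuous and positive on $\mathbb S\times\operatorname{int}K$. Cover $\Omega$ by finitely many grid cubes $Q$, small enough that the doubled cube $2Q$ lies in $\operatorname{int}K$ and each $\tilde d_K(e,\cdot)$ varies by a factor of at most $2$ on $2Q$.

At the center $x_Q$, choose vectors $v_i=\tilde d_K(e_i,x_Q)e_i$, with $e_i\in\mathcal E$, such that $D_Q:=|\det(v_i)|\ge\Delta(x_Q)/2$. Let $\|\cdot\|_Q$ be the maximum norm in this basis. Then
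$$\frac{|Q|}{D_Q}\asymp\int_Q\frac{dx}{\Delta(x)},\qquad\|\tilde d_K(e,x)e\|_Q\le4\quad(e\in\mathcal E,\ x\in2Q),\tag{6.1}$$
where the second estimate follows from Cramer's rule.

For (b), choose $\Omega$ with $\int_\Omega\Delta^{-1}\ge V/2$. For large $N$, each $Q$ contains $\gtrsim N^d|Q|/D_Q$ disjoint open $\|\cdot\|_Q$-balls of radius $1/N$. Also, every step of size at most $1/N$ with an endpoint in $Q$ has its midpoint in $2Q$. By (6.1), the balls form an $N$-packing with constant $4$ and $\gtrsim VN^d$ members. Apply Lemma 2.6(b).

For (a), let $\varepsilon=\tilde\omega_{K,\mathcal E}(f,1/N)$, which we may assume positive. We build an atlas with $F=f$ in every chart.

For each facet of each covering parallelepiped, choose coordinates $s\in[0,1]^d$ in which that facet is $\{s_d=0\}$. Take the slab $\{\theta(s_d)\le1/k\}$ and the ruler with thresholds $\sin^2(\pi j/2N)$, $1\le j<N$, in each coordinate. By Lemma 2.7, this is a $C\varepsilon$-chart, of size $\mathcal O(N^d/k)$ when $N\ge k$. These $2dk$ charts have total size $\lesssim N^d\lesssim VN^d$.

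The uncovered points lie in a compact set $\Omega\subseteq\operatorname{int}K$. Take cubes $Q$ for this $\Omega$ as above. For a small fixed $\tau>0$, cover each $Q$ by $\mathcal O(\tau^{-d}|Q|/D_Q)$ translates of $\tau\sum[0,1]v_i$ lying in $2Q$. Map each translate onto $[0,\tau N]^d$, and use the uniform ruler of length $\lceil\tau N\rceil$.

A move by $tv_i$ inside $2Q$, with $|t|\le1/(2N)$, is a step of size at most $1/N$. So these translates are $C\varepsilon$-charts. By (6.1), their total size is $\lesssim VN^d$ when $N\ge1/\tau$. The number of charts does not depend on $N$, so Theorem 2.5 applies for large $N$. ∎

### 6.2 Polytopes with $m$ facets

*Proof of Theorem 1.4.* **Step 1: Lower bounds.** Let $K=\prod_iK_{n_i}^{b_i}$ with $\sum b_i=d$. A chord of $K$ projects into a chord, or a point, of each factor. By (3.1), the $i$th block of $\tilde d_K(e,x)e$ therefore has length $\lesssim\sqrt{u(x_i)}$. Hence $\Delta(x)\lesssim\prod_iu(x_i)^{b_i/2}$. Integrating over products of the sets $S_r$ gives
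$$V(K,\mathbb S)\gtrsim\prod_i\ \sum_{r=1,2,4,\ldots\le n_i}r^{b_i-2}.$$

Facet numbers add under products, so we may take $n_i\asymp m^{1/(b_i-1)}$. A factor of dimension $2$ contributes $\log m$. A factor of dimension $b\ge3$ contributes $m^{(b-2)/(b-1)}$, which equals $m^{b/6}$ for both $b=3$ and $b=4$. For $d\le5$, use a single factor. Every $d\ge6$ is a sum of threes and fours, which gives $m^{d/6}$.

**Step 2: Upper bounds for $d\le3$.** A polytope with $m$ facets in these dimensions is a union of $\mathcal O(m)$ simplices. By affine invariance, all simplices have the same finite value of $\kappa(\cdot,\mathbb S)$. Thus $\kappa(K,\mathbb S)\lesssim m$.

At fixed width, Theorem 1.2 and (1.2) give a class of VC dimension $\lesssim\Phi(m,N)$ that achieves (1.1). Apply Theorem 1.3(b) with $\omega(t)=t$ at a small constant multiple of $N$. For large $N$, it gives $V(K,\mathbb S)N^d\lesssim\Phi(m,N)$, as required.

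**Step 3: Upper bound for $d=4$.** For a polytope $F$, considered in its affine hull, let $D_x^F=\operatorname{conv}\{\tilde d_F(e,x)e\}$, taken over all directions. This set is symmetric, and its volume is comparable to the function $\Delta(x)$ of $F$. If $F$ is normalized, then
$$D_x^F\supseteq B\big(0,c\sqrt{\delta(x)}\big).\tag{6.2}$$
Indeed, for $|z|\le1$ and $v=z-x$, both $x+v$ and $x-c\,\delta(x)v$ lie in $F$. So $\sqrt{c\,\delta(x)}\,(z-x)\in D_x^F$. Taking half the difference of the vectors for $z$ and $-z$ proves (6.2).

Normalize $K$. The points of depth at least $\frac12$ contribute $\mathcal O(1)$ to $V(K,\mathbb S)$. Write any other point as $x=(1-s^2)\xi$, with $\xi$ in a facet $F$. Then $dx\lesssim s\,ds\,d\xi$. Since $(1-s^2)F\subseteq K$, we have $D_x^K\supseteq\frac12D_\xi^F$. Together with (6.2), this gives $|D_x^K|\gtrsim s\max\{|D_\xi^F|,s^3\}$, where volumes in $F$ are three-dimensional. Therefore
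$$V(K,\mathbb S)\lesssim1+\sum_F\int_0^1\Gamma_F(s)\,ds,\qquad\Gamma_F(s)=\int_F\frac{d\xi}{\max\{|D_\xi^F|,s^3\}}.$$

Put $\rho_F=|F|^{1/3}$. Applying (6.2) in a normalization of $F$ gives
$$\Gamma_F(s)\lesssim\int_0^1\frac{\rho_F^3\,d\delta}{\max\{\delta^{3/2}\rho_F^3,s^3\}}\lesssim\min\Big\{\frac{\rho_F}s,\frac{\rho_F^3}{s^3}\Big\}.$$
The polytope $F$ has at most $m$ facets, so Step 2 also gives $\Gamma_F(s)\lesssim m$. Splitting the integral at $s=\rho_F/m$ and $s=\rho_F$ yields $\int_0^1\Gamma_F\lesssim\rho_F\log m$. Finally, $\sum_F|F|\lesssim1$, so Hölder's inequality gives $\sum_F\rho_F\lesssim m^{2/3}$. ∎

### 6.3 Failure of uniformity for edge directions

We use the polar zonohedra of [2]. All their edges are parallel to generators of a circular cone, and near its apex the polytope almost fills that cone.

*Proof of Theorem 1.5.* Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. For $n\ge4$, let
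$$Z_n=\sum_{j=1}^n[0,g_j],\qquad g_j=\tfrac1n\big(e^{2\pi\mathrm ij/n},1\big).$$
Every edge of $Z_n$ is parallel to some $g_j$, and every $(w,z)\in Z_n$ satisfies $|w|\le z\le1$. We claim that
$$z-|w|\ge z^3/16\qquad\text{if }z\ge4/n.\tag{6.3}$$

Write $(w,z)=\sum s_jg_j$ with $s_j\in[0,1]$. Let $\alpha_j\in[0,\pi]$ be the angle between $e^{2\pi\mathrm ij/n}$ and $w$, using any fixed direction if $w=0$. Then
$$z-|w|=\frac1n\sum_js_j(1-\cos\alpha_j).$$
At most $nz/4+1\le nz/2$ indices have $\alpha_j<\pi z/4$. Since $\sum s_j=nz$, the other indices have total weight at least $nz/2$. For each of them, $1-\cos\alpha_j\ge2\alpha_j^2/\pi^2\ge z^2/8$. This proves (6.3).

Now let $(w,z),(w',z')\in Z_n$ lie on a line parallel to an edge, with $z'\ge z$. Then $|w'-w|=z'-z$, so
$$z'-|w'|\le z+|w|\le2z.$$
By (6.3), $z'\le\max\{4/n,(32z)^{1/3}\}$. In terms of $\hat z=\frac18\max\{z,4/n\}$, this gives $\hat z\le\hat z'\le\hat z^{1/3}$. Hence the continuous function
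$$\psi(w,z)=\log_3\ln(1/\hat z)$$
varies by at most $1$ on every chord parallel to an edge. Its range, however, is an interval of length $\log_3\ln n-\mathcal O(1)$.

Fix an integer $M>\operatorname{VCdim}(\mathcal G)$. Choose $n$ so large that the range of $\psi$ contains $M$ disjoint intervals $[t_i-2A,t_i+2A]$. For $s\in\{\pm1\}^M$, put
$$f_s=\sum_{i=1}^Ms_i\,\sigma(2A-|\psi-t_i|).$$
Each $f_s$ is bounded by $2A$ and is a $1$-Lipschitz function of $\psi$. So its edge modulus is at most $1$ at every scale. Moreover, $s_if_s>A$ on the set $\{|\psi-t_i|<A\}$, which has positive measure. Lemma 2.6(a) gives $\operatorname{dist}(f_s,\mathcal G)\ge A$ for some $s$.

For $d>3$, apply the same argument on $Z_n\times[0,1]^{d-3}$. The functions are constant along the new edge directions. ∎

**Remark 6.1.** The function $\psi$ also shows that the first-order directional Whitney constant of [3], for the edge directions of $Z_n$, is $\gtrsim\log\log n$. Likewise, some pairs of points of $Z_n$ cannot be joined inside $Z_n$ by fewer than $c\log\log n$ segments parallel to edges. In a polygon, two segments always suffice, by the proof of Theorem 1.2.

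## 7 Conclusions and future directions

The dependence on the polytope in [7] can be reduced but not removed. For Totik's modulus, and for the edge modulus enlarged by boundedly many directions, the required VC dimension is of exact order $\Phi(k,N)$ in the worst case. For a fixed polytope and the original edge modulus, it is of order $V(K,\mathcal E^K)N^d$ for large $N$.

Two extremal questions remain open. First, for $d\ge3$ we have placed the largest value of $V(K,\mathcal E^K)$ under $\kappa(K,\mathcal E^K)\le k$ only between $ck^{(d-2)/(d-1)}$ and $\pi^dk$. Second, the exponent $d/6$ for polytopes with $m$ facets is proved optimal only for $d=3,4$. It would be interesting to know whether products remain extremal in higher dimensions.

## References

[1] P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian, *Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks*, J. Mach. Learn. Res., 20 (2019).

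[2] B. L. Chilton and H. S. M. Coxeter, *Polar zonohedra*, Amer. Math. Monthly, 70 (1963).

[3] F. Dai and A. Prymak, *On directional Whitney inequality*, Canad. J. Math., 74 (2022); arXiv:2010.08374.

[4] Z. Ditzian and V. Totik, *Moduli of Smoothness*, Springer, 1987.

[5] M. G. Dobbins, *A point in a $nd$-polytope is the barycenter of $n$ points in its $d$-faces*, Invent. Math., 199 (2015); arXiv:1312.4411.

[6] R. M. Dudley, *Metric entropy of some classes of sets with differentiable boundaries*, J. Approx. Theory, 10 (1974).

[7] Z.-Y. Li, S. Zhang, T. Zeng, and F.-L. Fan, *Neural network approximation: A view from polytope decomposition*, arXiv:2601.18264, 2026.

[8] J. Lu, Z. Shen, H. Yang, and S. Zhang, *Deep network approximation for smooth functions*, SIAM J. Math. Anal., 53 (2021).

[9] T. Nagler, *Optimal approximation of smooth functions by ReLU neural networks*, arXiv:2610.22693, 2026.

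[10] Z. Shen, H. Yang, and S. Zhang, *Optimal approximation rate of ReLU networks in terms of width and depth*, J. Math. Pures Appl., 157 (2022); arXiv:2103.00502.

[11] V. Totik, *Polynomial approximation on polytopes*, Mem. Amer. Math. Soc., 232 (2014), no. 1091.

[12] C. Vernicos and C. Walsh, *Flag-approximability of convex bodies and volume growth of Hilbert geometries*, Ann. Sci. Éc. Norm. Supér., 54 (2021).

[13] J.-Q. Yang and L. Shi, *Boundary geometry determines optimal shallow ReLU approximation under weighted coefficient constraints*, arXiv:2610.36854, 2026.

[14] D. Yarotsky, *Error bounds for approximations with deep ReLU networks*, Neural Networks, 94 (2017).

[15] D. Yarotsky, *Optimal approximation of continuous functions by very deep ReLU networks*, in Conference on Learning Theory, 2018.
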